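# Multi-Constraint Extremum Seeking Without Compactness: A Sharp Growth Condition and Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global guarantees of Williams, Cortés and Scheinker for the safe gradient flow, and for the extremum seeking scheme built on it, require compact relaxed feasible sets. They suggest that a radially unbounded penalty function might replace compactness. Keeping their constraint qualification and their assumption of a unique KKT point, we show that this is not enough, and we find what must be added. For nondecreasing doubling $\mu$, a bound $\mu(\|\theta\|)$ on the multipliers guarantees global asymptotic stability if and only if $\int^\infty\mu^{-1/2}=\infty$. Polynomial programs are always stable when the constraints are affine and the objective has degree at most five. Stability can fail for a sextic objective with one affine equality, and for a quadratic objective with quadratic equalities. When an equality is enforced at an exponential rate, no continuous static feedback of finitely many derivatives removes the obstruction. The stability results and the counterexamples for the flow carry over to extremum seeking with accurately initialized estimators.

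## I. Introduction

Real-time optimizers often start from a point that violates some constraints, and many of the feasible sets they meet, such as half-spaces and affine subspaces, are unbounded. Restoring feasibility can raise the objective. On a compact set the rise is limited. On an unbounded set it can drive the state to infinity while the violation decays exponentially. This paper determines when that can happen for two related algorithms.

The first is the safe gradient flow of Allibhoy and Cortés [1], which passes the negative gradient through a quadratic program (QP) with control barrier function constraints. The second is the Generalized Multi-Constraint Extremum Seeking (GMC-ES) scheme of Williams, Cortés and Scheinker [13], which solves the same QP with estimated gradients.

The analysis in [13] uses a penalty function whose weight dominates the QP multipliers on a compact invariant set. The unbounded case is left open in [13, Section III-B]. The authors propose using sublevel sets of a radially unbounded penalty function, and observe that raising the weight shrinks those sets. We show that this difficulty reflects a real instability.

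**Contributions:** Assume the constraint qualification of [13], a unique Karush–Kuhn–Tucker (KKT) point, and a radially unbounded penalty function.

1. If the multipliers are bounded by $\mu(\|\theta\|)$, where $\mu$ is nondecreasing and doubling and $\int^\infty\mu^{-1/2}=\infty$, the flow is globally asymptotically stable. Whenever the integral converges, a planar program with one affine constraint obeys the bound outside a ball and has a finite escape time (Theorems 1 and 2).
2. Stability holds for affine constraints and polynomial objectives of degree at most five. Neither degree bound can be raised (Theorem 3).
3. No continuous static law that uses finitely many derivatives, and enforces $\dot h=-\alpha h$, converges on all smooth planar programs with one affine equality (Theorem 4).
4. GMC-ES, with all estimators initialized near their true values, inherits both the positive and the negative parts of items 1 and 2 (Theorem 5).

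**Literature (constrained flows, ES, cascades):** Equality-constrained flows of this kind go back to Tanabe [11], and a related flow for inequalities appears in [6]. Recent variants add acceleration for strongly convex programs [2] or timed recovery of feasibility [4]. The closest result on unbounded sets is [14]. It treats one inequality whose gradient stays away from zero and, far from the optimizer, does not align with the gradient of the objective. That condition and the compactness assumption of [13] are both special cases of our growth condition.

That a decaying input can destabilize a stable system is well known [10], [12]. Growth conditions for cascades, such as those of [7], prevent this by comparing the interconnection with a Lyapunov function. The term $c|f|$ in (7) below follows that idea, while the term $\mu$ requires a different argument based on dissipation. Our integral has the form of the classical completeness test for a particle in a potential [8], although the flow here has no inertia. The constructions in Theorems 2 and 4 borrow the ideas of traveling and flashing ratchets [9].

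## II. Preliminaries on the Safe Gradient Flow

Consider the program

$$
\min_{\theta\in\mathbb R^n} f(\theta)\quad\text{subject to}\quad g(\theta)\le0,\quad h(\theta)=0,\tag{1}
$$

where $f$, $g=(g_1,\dots,g_m)$ and $h=(h_1,\dots,h_l)$ have locally Lipschitz derivatives. Fix $\alpha>0$. For data $\mathcal D=(G_f,J_g,J_h,\eta_g,\eta_h)$, let $\xi(\mathcal D)$ solve

$$
\min_\xi\tfrac12\|\xi+G_f\|^2\quad\text{subject to}\quad J_g\xi\le-\alpha\eta_g,\quad J_h\xi=-\alpha\eta_h.\tag{2}
$$

The multipliers of (2) are the pairs $(u,v)$ with

$$
\xi+G_f+J_g^\top u+J_h^\top v=0,\qquad u\ge0,\qquad u^\top(J_g\xi+\alpha\eta_g)=0.\tag{3}
$$

The safe gradient flow uses the true data $\mathcal D(\theta)=(\nabla f,\partial g/\partial\theta,\partial h/\partial\theta,g,h)$:

$$
\dot\theta=\mathcal G_\alpha(\theta):=\xi(\mathcal D(\theta)).\tag{4}
$$

Call $\mathcal D$ *regular* if $J_h$ has full row rank and some $\xi'$ satisfies $J_g\xi'<-\alpha\eta_g$ and $J_h\xi'=-\alpha\eta_h$. Equivalently, (2) is feasible and satisfies the Mangasarian–Fromovitz constraint qualification. Our first two assumptions are those of [13].

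**Assumption 1.** $\mathcal D(\theta)$ is regular for every $\theta$.

**Assumption 2.** Program (1) has a unique solution $\theta^*$, which is its only KKT point.

For $\bar g,\bar h\ge0$ and $\epsilon>0$, write

$$
\mathcal C_{\bar g,\bar h}=\{\theta:g(\theta)\le\bar g,\ |h(\theta)|\le\bar h\},\qquad P=\sum_i[g_i]_++\sum_j|h_j|,\qquad V_\epsilon=f+P/\epsilon.
$$

The third assumption of [13] places every point in a compact set $\mathcal C_{\bar g,\bar h}$. The replacement suggested there is the following.

**Assumption 3.** $V_\epsilon$ is radially unbounded for some $\epsilon>0$.

Since $P$ is bounded on each $\mathcal C_{\bar g,\bar h}$, Assumption 3 implies that $f$ has compact sublevel sets on each of them.

**Proposition 1.** *Regular data form an open set. On this set $\xi(\mathcal D)$ is continuous, and multipliers exist and are locally bounded.*

*Proof.* Let $\xi'$ be strictly feasible for given regular data. For nearby data, the point $\xi''=\xi'-J_h^\dagger(J_h\xi'+\alpha\eta_h)$ is feasible, with inequality slacks bounded away from zero. Comparing costs bounds $\xi$. Multipliers exist because the constraints of (2) are affine. By (3),

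$$
-u^\top(J_g\xi''+\alpha\eta_g)=(\xi+G_f)^\top(\xi''-\xi).
$$

This bounds $u$, and the rank condition then bounds $v$. Continuity follows by passing to limits in the constraints and in (3), since (2) has a unique solution. ∎

Solution maps of regular QPs need not be Lipschitz [5], so our positive results use only continuity. We call (4) *globally asymptotically stable* (GAS) if $\theta^*$ is Lyapunov stable and every maximal solution exists for all $t\ge0$ and converges to $\theta^*$.

Let $M(\theta)$ be the least value of $\|(u,v)\|_\infty$ among the multipliers for $\mathcal D(\theta)$. By (3), the zeros of $\mathcal G_\alpha$ are the KKT points of (1). Along (4) we have $\dot g\le-\alpha g$ and $\dot h=-\alpha h$, so each $\mathcal C_{\bar g,\bar h}$ is forward invariant and

$$
P(\theta(t))\le P(\theta(0))e^{-\alpha t}.\tag{5}
$$

Multiplying the first equation of (3) by $\xi$ gives, as in [1], [13],

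$$
\dot f=-\|\dot\theta\|^2+\alpha u^\top g+\alpha v^\top h\le-\|\dot\theta\|^2+\alpha M(\theta)P(\theta).\tag{6}
$$

We also use a standard robustness result.

**Proposition 2** ([3, Theorem 7.12 and Lemma 7.20]). *Suppose $\mathcal G_\alpha$ is continuous and (4) is GAS. Then there is $\beta\in\mathcal{KL}$ with the following property. For all $\Delta,\nu>0$ there is $\varepsilon>0$ such that every $C^1$ curve with $\|\dot\theta-\mathcal G_\alpha(\theta)\|\le\varepsilon$ and $\|\theta(0)-\theta^*\|\le\Delta$ satisfies, on its domain,*

$$
\|\theta(t)-\theta^*\|\le\beta(\|\theta(0)-\theta^*\|,t)+\nu.
$$

**Organization:** Section III gives the growth condition, proves that it is sharp, and treats polynomial programs and other feedback laws. Section IV transfers the results to GMC-ES. Section V contains the polynomial counterexamples.

## III. Stability of the Safe Gradient Flow Without Compactness

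### A. Multiplier Growth and Stability

A *growth function* is a continuous nondecreasing map $\mu:[0,\infty)\to(0,\infty)$. It is *doubling* if $\mu(2r)\le2^N\mu(r)$ for some $N$ and all $r$.

**Assumption 4 (Multiplier growth).** Every point lies in a set $\mathcal C_{\bar g,\bar h}$ on which $f$ has compact sublevel sets, and whose infeasible points satisfy

$$
M(\theta)\le\mu(\|\theta\|)+c\big(|f(\theta)|+\|\mathcal G_\alpha(\theta)\|\big).\tag{7}
$$

The constant $c\ge0$ and the growth function $\mu$ may depend on the set, and

$$
\int_0^\infty\frac{dr}{\sqrt{\mu(r)}}=\infty.\tag{8}
$$

Rather than dominate the multipliers by a penalty weight, we read (6) as an energy balance. Traveling a distance $r$ in time $\tau$ dissipates at least $r^2/\tau$, while the constraints supply power of order $e^{-\alpha t}\mu$. Energy can also be stored in $f$ and spent much later. The second part of the next result controls that effect.

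**Proposition 3 (Energy bound).** *Let $\mu$ be a growth function satisfying (8). Let $R:[0,T)\to[0,\infty)$ be $C^1$ and nondecreasing, and suppose that for some $K>0$ and all $t<T$,*

$$
\int_0^t\dot R^2\,ds\le KZ(t),\qquad Z(t):=1+\int_0^te^{-\alpha s}\mu(R(s))\,ds.\tag{9}
$$

*i) If $T<\infty$, then $R$ is bounded.*

*ii) If $T=\infty$ and $\mu$ is doubling, then $Z$ is bounded.*

*Proof.* Put $\Psi(r)=\int_0^r\mu^{-1/2}$, which tends to infinity by (8). Fix $t_1\le t$ and $\rho\ge R(t_1)$. For $s\ge t_1$ define

$$
\tilde R(s)=\rho+R(s)-R(t_1)\ge R(s),\qquad w(s)=1/\mu(\tilde R(s)).
$$

By (9), $\int_{t_1}^s(\dot R^2-K\dot Z)\le KZ(t_1)$ for every $s\ge t_1$. Since $w$ is positive and nonincreasing, the second mean value theorem gives

$$
\int_{t_1}^tw\,(\dot R^2-K\dot Z)\le\frac{KZ(t_1)}{\mu(\rho)}.
$$

Also $\int_{t_1}^tw\dot Z\le e^{-\alpha t_1}/\alpha$, and the derivative of $\Psi(\tilde R)$ is $\sqrt w\,\dot R$. The Cauchy–Schwarz inequality yields

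$$
\Psi(\tilde R(t))-\Psi(\rho)\le\left[K(t-t_1)\left(\frac{Z(t_1)}{\mu(\rho)}+\frac{e^{-\alpha t_1}}{\alpha}\right)\right]^{1/2}.\tag{10}
$$

Statement i): take $t_1=0$ and $\rho=R(0)$ in (10).

Statement ii): doubling gives $\mu(\lambda r)\le(2\lambda)^N\mu(r)$ for $\lambda\ge1$. For integers $j\ge0$ let

$$
\rho_j=R(j)+\sqrt{Z(j)},\qquad B=\int_0^\infty e^{-\alpha s}\big(2+2\sqrt{2Ks}\big)^N\,ds.
$$

Suppose first that $Be^{-\alpha j}\mu(\rho_j)<Z(j)$ for some $j$. As long as $Z(j+s)\le2Z(j)$, (9) and the Cauchy–Schwarz inequality give $R(j+s)\le(1+\sqrt{2Ks})\rho_j$. Hence

$$
Z(j+s)-Z(j)\le Be^{-\alpha j}\mu(\rho_j)<Z(j).
$$

So $Z$ never reaches $2Z(j)$.

Otherwise $Z(j)\le Be^{-\alpha j}\mu(\rho_j)$ for every $j$. Put $B'=B+1/\alpha$ and $\tilde\rho_j=\rho_j+R(j+1)-R(j)$. Applying (10) on $[j,j+1]$ with $\rho=\rho_j$ gives

$$
\Psi(\tilde\rho_j)-\Psi(\rho_j)\le\sqrt{KB'}\,e^{-\alpha j/2}.
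$$

Since $\tilde\rho_j\ge\max\{\rho_j,R(j+1)\}$, we also have $Z(j+1)\le B'e^{-\alpha j}\mu(\tilde\rho_j)$ and $\rho_{j+1}\le\tilde\rho_j+\sqrt{Z(j+1)}$. Therefore

$$
\Psi(\rho_{j+1})-\Psi(\tilde\rho_j)\le\sqrt{Z(j+1)/\mu(\tilde\rho_j)}\le\sqrt{B'}\,e^{-\alpha j/2}.
$$

Summing over $j$ bounds $\Psi(\rho_j)$. This bounds $\rho_j$, and hence $Z$. ∎

**Theorem 1 (Stability without compactness).** *Let Assumptions 1, 2 and 4 hold.*

*i) Every maximal solution of (4) exists for all $t\ge0$.*

*ii) If the functions $\mu$ in Assumption 4 are doubling, then (4) is GAS.*

*Proof.* A maximal solution stays in the set $\mathcal C_{\bar g,\bar h}$ that Assumption 4 assigns to its initial point. Adding a constant to $f$ and enlarging $c$, we may assume $f\ge1$ on that set. Define

$$
R(t)=\|\theta(0)\|+\int_0^t\|\dot\theta\|,\qquad E(t)=f(\theta(t))+\tfrac12\int_0^t\|\dot\theta\|^2.
$$

Combine (5), (6) and (7) with the inequality $\alpha cP\|\dot\theta\|\le\frac12\|\dot\theta\|^2+\frac12(\alpha cP)^2$. Since $E\ge f\ge1$, we obtain

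$$
\dot E\le Ce^{-\alpha t}\big(\mu(R)+E\big),
$$

where $C$ depends on the initial point. Grönwall's inequality gives $2E(t)\le KZ(t)$ for a constant $K$, so (9) holds. As $\|\theta\|\le R$, Proposition 3 i) proves statement i).

For statement ii), Proposition 3 ii) bounds $E$. Thus $f(\theta(t))$ is bounded, the solution stays in a compact set, and $\int_0^\infty\|\mathcal G_\alpha(\theta(t))\|^2dt<\infty$. The integrand is uniformly continuous, so it tends to zero. Every limit point is then a KKT point, and $\theta(t)\to\theta^*$.

It remains to prove Lyapunov stability. Fix a closed ball centered at $\theta^*$, and let $\bar M$ bound $M$ on it. Until a solution leaves the ball, (5) and (6) give

$$
f(\theta(t))\le f(\theta(0))+\bar MP(\theta(0)),\qquad P(\theta(t))\le P(\theta(0)).
$$

Suppose solutions starting arbitrarily close to $\theta^*$ reach the boundary. A limit of their first boundary points is feasible, differs from $\theta^*$, and has $f\le f(\theta^*)$. This contradicts Assumption 2. ∎

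*Comments on earlier conditions:* If $\mathcal C_{\bar g,\bar h}$ is compact, a constant $\mu$ works, so Theorem 1 contains [13, Theorem 3]. For a single inequality, the condition of [14] asks that $\|\nabla g\|\ge L>0$ and $-\nabla f^\top\nabla g\le\kappa\|\nabla f\|\|\nabla g\|$, with $0\le\kappa<1$, at distant infeasible points with bounded violation. At those points (3) gives $\|\mathcal G_\alpha\|^2\ge(1-\kappa^2)L^2u^2$. So (7) again holds with constant $\mu$.

### B. Sharpness of the Growth Condition

Write $\theta=(x,y)\in\mathbb R^2$, and let subscripts denote partial derivatives. For the constraint $y=0$, the flow is

$$
\dot x=-f_x,\qquad\dot y=-\alpha y,\tag{11}
$$

with multiplier $\alpha y-f_y$. For the constraint $y\le0$, the second equation becomes $\dot y=\min\{-f_y,-\alpha y\}$, with multiplier $[\alpha y-f_y]_+$.

**Theorem 2 (Finite escape).** *Let $\alpha>0$ and $0<\varepsilon\le1$, and let $\mu$ be any growth function that violates (8). There is $f\in C^\infty(\mathbb R^2)$ such that, for either constraint $y\le0$ or $y=0$:*

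*i) $|f-\frac12\|\theta\|^2|\le\varepsilon$ everywhere, and $f=\frac12\|\theta\|^2$ for $y\le\frac12$. In particular, Assumptions 1–3 hold.*

*ii) $M(\theta)\le\mu(\|\theta\|)$ outside a ball.*

*iii) A solution of (4) escapes to infinity in finite time.*

*Proof.* Monotonicity gives $r/\sqrt{\mu(r)}\le2\int_{r/2}^r\mu^{-1/2}\to0$. Let $L=\max\{4,\sqrt{8\alpha}\}$. Averaging $L\mu^{-1/2}$ over $[x-1,x]$ against a smooth kernel produces a smooth function $p$ on $(1,\infty)$ with

$$
L\mu(x)^{-1/2}\le p(x)\le L\mu(x-1)^{-1/2}.
$$

Thus $p$ is integrable and tends to zero. Set

$$
\sigma(x)=1+\int_x^\infty p,\qquad b(x)=\frac{x}{p(x)}+\frac{\alpha\sigma(x)}{p(x)^2}.
$$

Choose $x_0\ge3$ so that $\sigma\le2$, $x\le\sqrt{\mu(x)}$ and $b\ge2$ for all $x\ge x_0-1$. On that range,

$$
b\le\mu/L+2\alpha\mu/L^2\le\mu/2.
$$

Take a smooth $\psi$ supported in $[-1,1]$, with $\psi(0)=0$, $\psi'(0)=1$ and $|\psi'|\le1$. Take a smooth $\chi:\mathbb R\to[0,1]$ that vanishes for $x\le x_0-\frac12$ and equals one for $x\ge x_0$. With $w=\varepsilon/b$, define

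$$
f(x,y)=\tfrac12(x^2+y^2)-\varepsilon\,\chi(x)\,\psi\!\left(\frac{y-\sigma(x)}{w(x)}\right),
$$

where the last term is read as zero for $x\le x_0-1$.

Statement i) follows from $|\psi|\le1$, $\sigma>1$ and $w\le\frac12$.

Statement ii) follows from $r/\sqrt{\mu(r)}\to0$ and

$$
M(\theta)\le|\alpha y-f_y|\le(1+\alpha)\|\theta\|+\mu(\|\theta\|)/2.
$$

Statement iii): on the curve $y=\sigma(x)$, $x\ge x_0$, we have

$$
f_x=x-bp=-\alpha\sigma/p,\qquad\alpha y-f_y=b-(1-\alpha)\sigma>0.
$$

So (11) holds on the curve for both constraints, and $\sigma'\dot x=-\alpha\sigma=\dot y$. The curve is therefore a trajectory. Along it, $y(t)=\sigma(x_0)e^{-\alpha t}$ tends to $1$ in finite time, which forces $x(t)\to\infty$. ∎

Since $M$ is locally bounded, a bound outside a ball gives (7) after adding a constant to $\mu$. Hence, for doubling $\mu$, the bound $M(\theta)\le\mu(\|\theta\|)$ outside a ball guarantees GAS under Assumptions 1–3 exactly when (8) holds. For example, $\mu(r)=(1+r)^2\log^\gamma(2+r)$ with $\gamma\ge0$ is sufficient if and only if $\gamma\le2$.

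### C. Polynomial Programs

**Theorem 3 (Degree threshold).** *Fix $\alpha>0$ and integers $d_f\ge2$ and $d_c\ge1$. Consider all polynomial programs, in all dimensions, that satisfy Assumptions 1–3, with objective of degree at most $d_f$ and constraints of degree at most $d_c$. The flow (4) is GAS for all of them if and only if $d_c=1$ and $d_f\le5$.*

*Proof.* Necessity follows from the two examples of Section V, which have degrees $(6,1)$ and $(2,2)$.

For sufficiency, let the constraints be affine and $\deg f\le5$. The vector $\alpha(\theta^*-\theta)$ is feasible for the QP, so

$$
\|\mathcal G_\alpha+\nabla f\|\le\|\nabla f\|+\alpha\|\theta-\theta^*\|.
$$

By Carathéodory's theorem for cones, (3) has a multiplier supported on linearly independent constraint gradients. The gradients are constant and have finitely many subsets. Hence

$$
M\le C(1+\|\theta\|+\|\nabla f\|).
$$

The function $V_\epsilon$ is bounded below and $P$ grows at most linearly. So $\tilde f=f+C_1(1+\|\theta\|^2)$ is nonnegative for some $C_1$. A nonnegative polynomial has even degree, so $\deg\tilde f\le4$ and the Hessian of $\tilde f$ grows at most quadratically. Taylor's formula, with a unit step in the direction $-\nabla\tilde f(\theta)$, gives

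$$
0\le\tilde f(\theta)-\|\nabla\tilde f(\theta)\|+C_2(1+\|\theta\|^2).
$$

Consequently $M\le C_3(1+\|\theta\|^2+|f|)$. Theorem 1 applies with $\mu(r)=C_3(1+r^2)$. ∎

### D. Other Feedback Laws

One could try to avoid growth conditions by normalizing the gradient, changing the cost of the QP, or using higher derivatives. We show that such changes cannot succeed while an equality is enforced exponentially.

Take the planar constraint $y=0$. Let $\mathcal F$ consist of the smooth radially unbounded $f$ for which $f(\cdot,0)$ has exactly one critical point. Every such program satisfies Assumptions 1–3. Write $j^df(\theta)$ for the list of derivatives of $f$ at $\theta$ of orders $0,\dots,d$, and consider

$$
\dot x=F\big(\theta,j^df(\theta)\big),\qquad\dot y=-\alpha y.\tag{12}
$$

**Theorem 4 (No static redesign).** *For every $\alpha>0$, every $d$, and every continuous $F$, there is $f\in\mathcal F$ for which some maximal solution of (12) does not converge to $\theta^*$.*

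*Proof.* Suppose that all maximal solutions converge for all $f\in\mathcal F$. For $i\ge1$ choose a smooth function $U_i(x)\ge x^2/2$ that equals $x^2/2$ outside $[i-1,i+3]$ and equals $c_i-x$ near $[i,i+2]$, where $c_i$ is a large constant. Let $F_i(x,y)$ be the value of $F$ for the objective $U_i(x)+y^2/2$.

Near $[i,i+2]\times\{0\}$, this objective agrees with a member of $\mathcal F$ whose minimizer lies to the right of $i+3$. To obtain one, keep $c_i-x$ for $x\le i+3$ and continue it as a strictly convex function tending to infinity. It follows that $F_i(x,0)>0$ on $[i,i+2]$. Indeed, a zero would give a constant solution, and a negative value would stop a solution starting there from moving right. By continuity there are $\gamma_i,y_i>0$ with

$$
F_i\ge\gamma_i\quad\text{on }[i,i+2]\times[0,y_i].\tag{13}
$$

Let $\hat U_i$ be a smooth pointwise convex combination of $U_i$ and $U_{i+1}$ that equals $U_{i+1}$ for $x\le i+\frac43$ and $U_i$ for $x\ge i+\frac53$. Choose times $t_i$ with $e^{-\alpha(t_i-1)}\le y_i$ and $t_{i+1}\ge t_i+2/\gamma_i+3$. Set $U(\cdot,t)=U_1$ for $t\le t_1$, and then use three phases:

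1. On $[t_i,t_{i+1}-2]$, hold $U=U_i$.
2. On $[t_{i+1}-2,t_{i+1}-1]$, interpolate from $U_i$ to $\hat U_i$.
3. On $[t_{i+1}-1,t_{i+1}]$, interpolate from $\hat U_i$ to $U_{i+1}$.

Both interpolations use smooth convex weights that are constant near the ends of their intervals. Define

$$
f(x,y)=\begin{cases}U(x,-\alpha^{-1}\ln y)+y^2/2,&y>0,\\(x^2+y^2)/2,&y\le0.\end{cases}
$$

For $t\ge t_i$ and $x\le i-1$ we have $U=x^2/2$. So $f=\frac12\|\theta\|^2$ near every point of the line $y=0$. Since also $f\ge\frac12\|\theta\|^2$, we have $f\in\mathcal F$.

Take a solution with $y(t)=e^{-\alpha t}$ and $x(t_1)=1$. By our supposition it exists for all $t\ge t_1$. Assume $x(t_i)\ge i$.

- In phase 1, (13) brings $x$ to at least $i+2$.
- In phase 2, $U=U_i$ near $x=i+2$, so (13) keeps $x\ge i+2$.
- In phase 3, $U=U_{i+1}$ near $x=i+1$ and $y\le y_{i+1}$, so (13) keeps $x\ge i+1$.

By induction $x(t_i)\ge i$ for all $i$, which contradicts convergence. ∎

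The restriction on $\dot y$ matters. The continuous law $\dot x=-f_x/\sqrt{1+f_x^2}$, $\dot y=-\operatorname{sign}(y)\sqrt{|y|}$ reaches $y=0$ in finite time, with $x$ moving at bounded speed. It therefore converges for every $f\in\mathcal F$.

## IV. Extremum Seeking

### A. Design

GMC-ES [13] keeps estimates $G_\varphi$ and $\eta_\varphi$ of the gradient and value of each component $\varphi$ of $(f,g,h)$. Let $\hat{\mathcal D}$ be the QP data formed from these estimates. The dynamics are

$$
\begin{aligned}
\dot{\hat\theta}&=k\omega_{\rm f}\,\xi(\hat{\mathcal D}),\qquad\theta=\hat\theta+S(t),\\
\dot G_\varphi&=-\omega_{\rm f}\big(G_\varphi-(\varphi(\theta)-\eta_\varphi)D(t)\big),\\
\dot\eta_\varphi&=-\omega_{\rm f}\big(\eta_\varphi-\varphi(\theta)\big).
\end{aligned}\tag{14}
$$

Here $S_i=a\sin\omega_it$ and $D_i=(2/a)\sin\omega_it$, with fixed distinct frequencies $\omega_i>0$. We write $D$ for the demodulation signal because $M$ denotes the multiplier bound.

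Call a solution *$r_0$-tuned* if $0<k\le a\le r_0$, $0<\omega_{\rm f}\le r_0$, and, for every $\varphi$,

$$
\|G_\varphi(t_0)-\nabla\varphi(\theta(t_0))\|\le r_0,\qquad|\eta_\varphi(t_0)-\varphi(\theta(t_0))|\le a.
$$

This initialization is stricter than the one in [13, Theorem 4]. It includes the estimators of $f$, and it ties the error in $\eta_\varphi$ to $a$. The latter condition holds if each $\eta_\varphi$ starts at its first measurement.

### B. Analysis

The stability theorem for GMC-ES is stated in [13] with a proof sketch, so we give a direct argument.

**Proposition 4 (Tracking).** *Let Assumption 1 hold. For each closed ball $\mathcal B$ and each $\varepsilon>0$ there is $r_0>0$ with the following property. As long as $\hat\theta$ stays in $\mathcal B$, every $r_0$-tuned solution can be continued and satisfies*

$$
\|\xi(\hat{\mathcal D})-\mathcal G_\alpha(\hat\theta)\|\le\varepsilon.\tag{15}
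$$

*Proof.* By Proposition 1 there is $\varepsilon_0>0$ such that, for $\hat\theta\in\mathcal B$, all data within $\varepsilon_0$ of $\mathcal D(\hat\theta)$ are regular and satisfy (15). For small $r_0$ the initial estimation error is below $\varepsilon_0$. We work up to the first time it reaches $\varepsilon_0$. On this interval $\dot{\hat\theta}=O(a\omega_{\rm f})$. All implied constants are uniform for $r_0\le1$.

The error $\zeta=\eta_\varphi-\varphi(\hat\theta)$ satisfies $\dot\zeta=-\omega_{\rm f}\zeta+O(a\omega_{\rm f})$ and $\zeta(t_0)=O(a)$. Hence $\zeta/a$ is bounded and has derivative $O(\omega_{\rm f})$. The same holds almost everywhere for $\nabla\varphi(\hat\theta)$.

By Taylor's formula, $\tilde G=G_\varphi-\nabla\varphi(\hat\theta)$ satisfies

$$
\dot{\tilde G}=-\omega_{\rm f}\tilde G+\omega_{\rm f}\Big[(DS^\top-I)\nabla\varphi(\hat\theta)-(aD)\frac{\zeta}{a}+O(a)\Big].
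$$

The entries of $DS^\top-I$ and $aD$ are fixed sums of sinusoids of nonzero frequency, so they have bounded antiderivatives. Integrating by parts in the variation of constants formula gives $\|\tilde G\|=O(r_0+a+\omega_{\rm f})=O(r_0)$.

For small $r_0$ the estimation error therefore never reaches $\varepsilon_0$. The state stays in a compact subset of the open set on which the right-hand side of (14) is continuous, so the solution can be continued. ∎

**Theorem 5 (Stability and instability of GMC-ES).**

*i) Under the hypotheses of Theorem 1 ii), there is $\beta\in\mathcal{KL}$ with the following property. For all $\Delta,\delta,\nu>0$ there is $r_0>0$ such that every maximal $r_0$-tuned solution with $\|\hat\theta(t_0)-\theta^*\|\le\Delta$ exists for all $t\ge t_0$ and satisfies, with $s=k\omega_{\rm f}(t-t_0)$,*

$$
\begin{aligned}
\|\hat\theta(t)-\theta^*\|&\le\beta(\|\hat\theta(t_0)-\theta^*\|,s)+\nu,\\
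g_i(\theta(t))&\le g_i(\theta(t_0))e^{-\alpha s}+\delta,\\
|h_j(\theta(t))|&\le|h_j(\theta(t_0))|e^{-\alpha s}+\delta.
\end{aligned}\tag{16}
$$

*ii) For each program in Theorem 2 and Section V, there is a point $\theta_0$ with the following property. For every $\rho>0$ there is $r_0>0$ such that every maximal $r_0$-tuned solution with $\hat\theta(t_0)=\theta_0$ reaches $\|\hat\theta\|\ge\rho$. Hence the conclusion of i) fails for every $\beta$.*

*Proof.* In the time variable $s$, (15) reads $\|d\hat\theta/ds-\mathcal G_\alpha(\hat\theta)\|\le\varepsilon$.

Statement i): take $\beta$ and $\varepsilon$ from Proposition 2. Apply Proposition 4 on the ball of radius $\beta(\Delta,0)+\nu+1$ about $\theta^*$. The first bound in (16) holds while $\hat\theta$ is in this ball, and it prevents $\hat\theta$ from reaching the boundary. On the ball,

$$
\frac{d}{ds}g_i(\hat\theta)\le-\alpha g_i(\hat\theta)+C\varepsilon,\qquad\left|\frac{d}{ds}h_j(\hat\theta)+\alpha h_j(\hat\theta)\right|\le C\varepsilon.
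$$

Integrating, and replacing $\hat\theta$ by $\theta$, gives the other two bounds with error $O(\varepsilon+a)$. This error is at most $\delta$ after reducing $\varepsilon$ and $r_0$.

Statement ii): each of these programs has a locally Lipschitz $\mathcal G_\alpha$ and an unbounded solution of (4). Let $\theta_0$ be its initial point, and choose a compact arc of the solution that reaches norm $\rho+1$. Apply Proposition 4 on a ball containing the closed unit neighborhood of the arc. For small $\varepsilon$, Grönwall's inequality keeps $\hat\theta$ within distance $\frac12$ of that solution along the whole arc. ∎

Part ii) covers exactly initialized estimators and arbitrarily small $k$. So the conclusion of [13, Theorem 4] also fails when its compactness assumption is replaced by Assumption 3.

## V. Polynomial Examples

### A. A Sextic Objective with One Affine Constraint

Let $\theta=(x,y,z)$ and

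$$
f=x^2(xy-z)^2+z^2(x-z^2)^2+\|\theta\|^2,\qquad h=y+1.
$$

We show that, for every $\alpha>0$, an open set of initial points escapes in finite time.

*Checking the assumptions:* Assumptions 1 and 3 hold because $\nabla h$ is a nonzero constant and $f\ge\|\theta\|^2$. A KKT point has $y=-1$ and $f_x=f_z=0$. With $A=x^2y$ and $B=xz$,

$$
2xf_x+zf_z=2(A-B)(4A-3B)+6(B-z^3)^2+4x^2+2z^2.\tag{17}
$$

The first term on the right equals $8(A-\frac78B)^2-B^2/8$. It can be negative only if $|A|<|B|$, which for $y=-1$ implies $|x|<|z|$. There are then two cases.

- If $|z|\le2$, then $B^2/8\le x^2/2$.
- If $|z|>2$, then $|z|^3>2|B|$, so $(B-z^3)^2\ge B^2$.

Thus (17) is positive on the feasible plane unless $x=z=0$. The only KKT point is the minimizer $(0,-1,0)$, and Assumption 2 holds.

*Finite escape:* For $0<y\le1$ put $X=y^2x$ and $Y=yz$. Then

$$
f=y^{-6}Q(X,Y)+\|\theta\|^2,\qquad Q=X^2(X-Y)^2+Y^2(X-Y^2)^2.
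$$

The flow is $\dot x=-f_x$, $\dot z=-f_z$, $\dot y=-\alpha(y+1)$. In the new variables,

$$
\dot X=-y^{-2}Q_X+(2\dot y/y-2)X,\qquad\dot Y=-y^{-4}Q_Y+(\dot y/y-2)Y.
$$

The curves $X=Y$ and $X=Y^2$ cross transversally at $(1,1)$, so this point is a nondegenerate minimum of $Q$, with value zero. For small $q_0>0$, the component $\mathcal N$ of $\{Q\le q_0\}$ containing $(1,1)$ lies in $[\frac12,2]^2$, and $\|\nabla Q\|\ge\gamma>0$ on its boundary. On that boundary, with $C$ depending only on $\alpha$,

$$
\dot Q\le-y^{-2}\|\nabla Q\|^2+Cy^{-1}\|\nabla Q\|<0\qquad\text{for }0<y<\min\{1,\gamma/C\}.
$$

A solution that starts with such a $y$, and with $(X,Y)$ in the interior of $\mathcal N$, keeps $(X,Y)\in\mathcal N$ while $y>0$. Hence $x\ge1/(2y^2)$. Since $y\to0$ as $t\to\alpha^{-1}\ln(1+y(0))$, the solution escapes at that time.

### B. A Quadratic Objective with Quadratic Constraints

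Let $\theta=(y,z,w,q)$ and

$$
f=\tfrac12\|\theta\|^2,\qquad h=\big(y,\ \ w-yz,\ \ q-4z(1-w)\big).
$$

We show that, for every $\alpha>0$, there are unbounded solutions with arbitrarily small initial violation.

*Checking the assumptions:* The Jacobian of $h$ with respect to $(y,w,q)$ is triangular with unit diagonal, so Assumption 1 holds and $\mathcal G_\alpha$ is smooth. The feasible set is the line $y=w=0$, $q=4z$. The origin is the only critical point of $f$ on this line, so Assumption 2 holds. Assumption 3 is immediate.

*Divergence:* The surface $h_2=h_3=0$ is invariant and is parametrized by

$$
\theta=(y,\ z,\ yz,\ 4z-4yz^2).
$$

On it, the kernel of $\partial h/\partial\theta$ is spanned by $\tau=(0,1,y,4(1-2w))$, and

$$
\dot\theta=\dot z\,\tau-\alpha y\,(1,0,z,-4z^2).
$$

Equation (3) gives $\tau^\top(\dot\theta+\theta)=0$, that is,

$$
\|\tau\|^2\dot z=z\Big[\alpha\big(y^2-16w(1-2w)\big)-1-y^2-16(1-w)(1-2w)\Big].
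$$

Substituting into $\dot w=y\dot z-\alpha w$, we find

$$
\|\tau\|^2\dot w=w\Big[(1+\alpha)\big(16(2w-1)(1-w)-1\big)-y^2\Big].
$$

At $w=\frac34$ the bracket equals $1+\alpha-y^2$, which is positive for $0<y\le1$. A solution on the surface with $w(0)=\frac34$ and $0<y(0)\le1$ therefore keeps $w\ge\frac34$. It satisfies

$$
z(t)\ge\frac{3e^{\alpha t}}{4y(0)}
$$

on its maximal interval, so it is unbounded. Its initial violation $y(0)$ can be chosen arbitrarily small.

## VI. Conclusion

Radial unboundedness of the penalty function cannot by itself replace compactness in the stability theory of the safe gradient flow and GMC-ES. Among doubling bounds on the multipliers, the missing condition is exactly the divergence of $\int^\infty\mu^{-1/2}$. Under Assumptions 1–3, affine constraints and polynomial objectives of degree at most five need no further condition, and both degree bounds are optimal. Two questions remain open: whether doubling can be dropped from Theorem 1 ii), and whether Theorem 4 extends to feedback laws with internal states.
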